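# RIP-based list sizes for support recovery under $l_\infty$ bounded noise and the limits of multipath matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract** Multipath matching pursuit (MMP) builds a list of candidate supports and then selects one of them. We study how long such a list must be, for any algorithm, when the noise satisfies $\|\Phi^*v\|_\infty\le\varepsilon$. The sensing matrix has restricted isometry constant $\delta_{2K}\le\delta$ for a fixed $\delta\in(0,1)$, and the $K$ nonzero entries of the signal have magnitude at least $a\varepsilon$. The worst-case list size is bounded independently of the signal length if and only if $a>2/(1-\delta)$. Writing $a=(2+\delta\sqrt{t+4})/(1-\delta^2)$, we show that its logarithm has order $\frac{K}{1+t}\ln(t+1/t)$ for $K\ge16$ and $0<t\le K/4$. The size is $t^{(1+o(1))K/t}$ when $t$ and $K/t$ tend to infinity, and $\Theta(K^{\lfloor m\rfloor})$ when $K/t$ tends to a noninteger $m$. In particular, $2^K$ candidates suffice for a value of $a$ independent of $K$. In contrast, MMP with $L\le K$ child paths needs $a$ to be at least of order $1+\delta\sqrt K$.

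**Keywords** compressed sensing (CS), multipath matching pursuit (MMP), support recovery, list decoding, restricted isometry property (RIP)

## 1 Introduction

Compressed sensing (CS) deals with the recovery of a sparse vector $x\in\mathbb R^N$ from measurements $y=\Phi x+v$, where $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{M\times N}$ and $v$ is noise. We call $x$ $K$-sparse if its support $T$ has exactly $K$ elements, and write $x_{\min}=\min_{j\in T}|x_j|$. The restricted isometry property (RIP) [1] is measured by the restricted isometry constant (RIC) $\delta_n$, the least number such that
$$(1-\delta_n)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_n)\|z\|_2^2$$
whenever $z$ has at most $n$ nonzero entries. The noise is called $l_\infty$ bounded if $\|\Phi^*v\|_\infty\le\varepsilon$, as in the Dantzig selector [2].

Orthogonal matching pursuit (OMP) grows a single estimate of $T$. Multipath matching pursuit (MMP) [3] gives each estimate $L$ children and ends with up to $L^K$ candidates. Zhao, Bai and Tao [4] analyzed MMP under $l_\infty$ bounded noise in two stages. Their Theorem 6 shows that $T$ is among the candidates if $\delta_{K+L}<\sqrt L/(\sqrt K+\sqrt L)$ and
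$$x_{\min}>\frac{\sqrt L(\sqrt K+1)}{\sqrt L-(\sqrt L+\sqrt K)\delta_{K+L}}\,\varepsilon.\tag{1}$$
Their Theorem 7 shows that $T$ minimizes the largest residual correlation if
$$x_{\min}\ge\frac{2}{1-\delta_{2K}}\Big(1+\frac{\delta_{K+1}}{1-\delta_K}\sqrt K\Big)\varepsilon.\tag{2}$$
Both conditions contain $\sqrt K$, although the first stage is allowed exponentially many guesses. This raises the question of how much a list can gain.

Several related limits are known. Li, Wang and Yuan [5] obtained the sharp noiseless condition $\delta_{K+L}<\sqrt{L/(K+L)}$ for MMP. For OMP under $l_\infty$ bounded noise, Wen et al. [6] gave sufficient and necessary conditions on $x_{\min}$ that differ by a factor of order $\sqrt K$. Chen et al. [7] showed that a single estimate with entrywise error $O(\|\Phi^*v\|_\infty)$ needs on the order of $K^2$ measurements in the adversarial model. The closest work on lists is that of Abo Khamis et al. [8], who bound the number of sparse approximations with small $l_2$ residual under assumptions on coherence and on the overlap of supports. To our knowledge, the trade-off between list size and $x_{\min}$ under the RIP and $l_\infty$ bounded noise has not been determined.

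In this paper we give matching bounds for this trade-off. Let $\Lambda$ be the smallest list size that is sufficient, in all dimensions, when $\delta_{2K}\le\delta$ and $x_{\min}\ge a\varepsilon$. For $a>2/(1-\delta)$, define $t>0$ by
$$a=\frac{2+\delta\sqrt{t+4}}{1-\delta^2}.\tag{3}$$
For $\delta>0$ bounded away from $1$, we prove the following.

| Signal strength | List size |
|---|---|
| $a\le 2/(1-\delta)$ | $\Lambda=\infty$ |
| $0<t\le K/4$ and $K\ge16$ | $\ln\Lambda=\Theta\big(\frac K{1+t}\ln(t+1/t)\big)$ |
| $t\to\infty$ and $K/t\to\infty$ | $\ln\Lambda=(1+o(1))\frac Kt\ln t$ |
| $K\to\infty$ and $K/t\to m\notin\mathbb Z$ | $\Lambda=\Theta(K^{\lfloor m\rfloor})$ |
| $t>2K$ | $\Lambda=1$ |

Thus the factor $2/(1-\delta_{2K})$ in (2) is exactly the threshold for a list whose size does not depend on $N$. We also find the correct order of condition (1). It is $(1+\delta_{K+L}\sqrt K)\varepsilon$ when $L\le K$ and the RIC is below the noiseless threshold by a fixed factor.

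Section 2 gives definitions and lemmas. Section 3 treats MMP, proves the lower and upper bounds on $\Lambda$, and derives a randomized search. Section 4 concludes.

## 2 Candidate lists and some preliminary lemmas

### 2.1 The MMP algorithm and the optimal list size

By scaling, we take $\varepsilon=1$ from now on. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Put $G=\Phi^*\Phi$, and let $G_{WU}$ be its submatrix with rows $W$ and columns $U$. The residual of an index set $S$ is $r_S=y-\Phi_S\Phi_S^\dagger y$.

MMP starts from the empty set. Each iteration replaces every candidate $S$ by the sets $S\cup\{j\}$, where $j$ runs over the $L$ indices with the largest $|\phi_j^*r_S|$. The final candidates are those present after $K$ iterations.

Given $\Phi$, $y$ and $a>0$, call $x$ *feasible* if it is $K$-sparse, $x_{\min}\ge a$, and
$$g(x):=\Phi^*(y-\Phi x)\quad\text{satisfies}\quad\|g(x)\|_\infty\le1.$$
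Any feasible signal could have produced $y$. A list is therefore guaranteed to contain the true support exactly when it contains all feasible supports. For $0<\delta<1$, we define $\Lambda=\Lambda(K,\delta,a)$ as the supremum of the number of feasible supports over all $M$, $N$, $y$ and $\Phi$ with $\delta_{2K}\le\delta$. It is nonincreasing in $a$.

We use the abbreviations
$$\kappa=\frac1{1-\delta^2},\qquad\rho=\frac{\delta}{1-\delta^2},\qquad u=\sqrt{t+4}.$$
Then (3) gives
$$a=2\kappa+\rho u,\qquad(1-\delta)a-2=\frac{\delta(u-2)}{1+\delta}.\tag{4}$$

Our examples use square matrices with $\|G-I\|\le\delta$, so their RICs of all orders are at most $\delta$. For any prescribed order, $M/N$ can be made arbitrarily small by taking a direct sum with a wide RIP matrix that carries no signal or noise.

### 2.2 Properties of RIP and of Gaussian vectors

The following facts are standard.

**Lemma 1.** Let $U,W$ be disjoint and $\delta_{|U|+|W|}\le\delta<1$. Then $\|G_{UU}-I\|\le\delta$, $\|G_{WU}\|\le\delta$ and $\|G_{UU}^{-1}-\kappa I\|\le\rho$. Moreover, for every $w$,
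$$\|G_{WU}w\|\le\frac{\delta}{\sqrt{1-\delta^2}}\|G_{UU}w\|.\tag{5}$$

*Proof.* The restriction of $G-I$ to $U\cup W$ has norm at most $\delta$, which gives the first two bounds. The third holds because $1/(1\pm\delta)=\kappa\mp\rho$. With $p=\|w\|$ and $q=\|G_{UU}w\|$,
$$\|G_{WU}w\|^2\le\delta^2p^2-\|G_{UU}w-w\|^2\le\delta^2p^2-(p-q)^2\le\frac{\delta^2q^2}{1-\delta^2}.\qquad\square$$

**Lemma 2.** Let $z$ be a standard Gaussian vector, and let $A=-A$ be closed and convex.

(a) (Khatri–Šidák inequality [9, 10]) For every slab $P=\{\zeta:|\langle w,\zeta\rangle|\le c\}$,
$$\Pr(z\in A\cap P)\ge\Pr(z\in A)\Pr(z\in P).$$

(b) For every $h$, $\Pr(z\in A+h)\ge e^{-\|h\|^2/2}\Pr(z\in A)$.

Part (b) follows from the identity $\Pr(z\in A+h)=e^{-\|h\|^2/2}\,\mathbb E[\mathbf 1_A(z)\cosh\langle h,z\rangle]$.

## 3 Main results

### 3.1 The minimum magnitude required by MMP

We first replace the term $\sqrt K$ in (1) by a term of order $\delta\sqrt K$. The proof follows the induction in [4], but expands the residual around $r_T$.

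**Theorem 1.** Suppose that $x$ is $K$-sparse, $\|\Phi^*v\|_\infty\le1$ and $\delta_{K+L}\le\delta<\sqrt{L/(K+L)}$. Put $\eta=\delta\sqrt{K/(L(1-\delta^2))}$, so that $\eta<1$. Then $T$ is a final candidate of MMP if
$$x_{\min}>\frac{1+\delta\sqrt K}{1-\delta^2}+\frac{1+\eta}{(1-\delta)(1-\eta)}.\tag{6}$$

*Proof.* Let $S\subsetneq T$ be a candidate. Put $k=|T\setminus S|$, $g=\Phi^*v$ and $\beta=\max_{j\in T\setminus S}|\phi_j^*r_S|$. The least squares estimate on $T$ is $\hat x=x_T+G_{TT}^{-1}g_T$. We have $r_S=r_T+\Phi_Tw$, where $w$ agrees with $\hat x$ on $T\setminus S$. The vector $G_{TT}w=\Phi_T^*r_S$ vanishes on $S$, so Lemma 1 gives
$$\sqrt k\,\beta\ge\|G_{TT}w\|\ge(1-\delta)\|\hat x_{T\setminus S}\|\ge(1-\delta)\big[(x_{\min}-\kappa)\sqrt k-\rho\sqrt K\big].$$
By (6), $\beta>(1+\eta)/(1-\eta)$. For any set $W$ of $L$ indices outside $T$,
$$\Phi_W^*r_S=g_W-G_{WT}G_{TT}^{-1}g_T+G_{WT}w.$$
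Hence (5) yields $\|\Phi_W^*r_S\|/\sqrt L\le1+\eta+\eta\beta<\beta$. Fewer than $L$ incorrect indices thus have correlation at least $\beta$, and some child of $S$ adds an index of $T\setminus S$. Induction completes the proof. $\square$

The next example shows that a term of order $\delta\sqrt K$ is needed when $L\le K$.

**Theorem 2.** Let $K\ge2$, $L\ge1$, $0<\delta<1$ and $\delta'=\delta\sqrt{(K-1)/(K+L-2)}$. If
$$0<a<\frac{2+\delta'\sqrt{K-1}}{1-\delta'^2},\tag{7}$$
then there are a matrix $\Phi$ with unit columns and $\|G-I\|\le\delta$, a measurement $y$, and a feasible signal whose support is not a final candidate of MMP.

*Proof.* Put $n=K-1$ and $\nu=\delta/\sqrt{K+L-2}$. By (7), there are $\mu\in(0,\nu)$ and $c\in(0,1)$ such that
$$\alpha:=\frac{1+c+n\mu}{1-n\mu^2}\ge a.$$
The index set is the disjoint union of $T=\{0,1,\dots,n\}$, sets $D_1,\dots,D_n$ of size $L-1$, and a set $F$ of size $L$. Let $G$ be symmetric with unit diagonal. For $1\le j\le n$, set $G_{0j}=-\mu$ and $G_{ij}=\nu$ for $i\in D_j$. All off-diagonal entries not determined by these rules are zero. Then
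$$\|G-I\|^2=\|\mu^2\mathbf 1\mathbf 1^*+(L-1)\nu^2I_n\|=n\mu^2+(L-1)\nu^2<\delta^2.$$

Take $\Phi=G^{1/2}$, $x_0=\alpha$, and $x_j=\beta^{K-j}$ for $1\le j\le n$, with $\beta$ large. Choose $v$ so that $g=\Phi^*v$ is $-1$ on $T$, $1$ on $F$ and $0$ elsewhere. Then $x$ is feasible for $y=\Phi x+v$. Put $b=Gx+g$. For $S\subseteq\{1,\dots,n\}$ we have $G_{SS}=I$, and hence
$$\Phi^*r_S=b-\sum_{i\in S}b_iGe_i,\qquad b_i=x_i-\mu\alpha-1\quad(1\le i\le n).$$

Let $S=\{1,\dots,j-1\}$ with $j\le n$. As $\beta\to\infty$, the vector $\Phi^*r_S/x_j$ tends to $Ge_j$. For large $\beta$, the selected indices are therefore $j$ and the members of $D_j$. It follows that $\{1,\dots,n\}$ is the only candidate contained in $T$ after $n$ iterations.

For this candidate, the correlation at index $0$ is $\alpha(1-n\mu^2)-1-n\mu=c<1$. The $L$ indices of $F$ have correlation $1$, so index $0$ is not selected. $\square$

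**Remark 1.** Suppose that $K\ge2$, $L\le K$ and $\delta\le c_0\sqrt{L/(K+L)}$ for a fixed $c_0<1$. Then $\eta\le c_0$, $\delta<1/\sqrt2$ and $\delta'\ge\delta/\sqrt2$. Theorems 1 and 2 show that the worst-case threshold of MMP is $\Theta(1+\delta\sqrt K)$. If also $L=o(K)$ and $\delta\sqrt K\to\infty$, it is $(1+o(1))\delta\sqrt K$.

### 3.2 Lower bounds for arbitrary lists

We now turn to limits that apply to every algorithm.

**Theorem 3.** Let $0<\delta<1$.

(a) If $a\le2/(1-\delta)$, then $\Lambda=\infty$.

(b) If $t>0$ and a Hadamard matrix of order $k\ge t+4$ exists, then $\Lambda\ge k^{\lfloor K/k\rfloor}$.

(c) If $n\ge72$ is an integer and $0<t\le n^{-5/2}$, then $\Lambda\ge n^{\lfloor K/3\rfloor}$.

*Proof.* Define a *block* to be a symmetric matrix $G$ with $\|G-I\|\le\delta$, together with $k$-sparse vectors $x^1,\dots,x^n$ such that:

- the supports are distinct, and all nonzero entries have magnitude at least $a$;
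- each coordinate of $Gx^i$ stays in an interval of length $2$ as $i$ varies.

Let $b$ be the vector of midpoints of these intervals, $\Phi=G^{1/2}$ and $y=\Phi^{-1}b$. Then every $x^i$ is feasible for sparsity $k$. Take the direct sum of $\lfloor K/k\rfloor$ copies, and put the remaining nonzero entries on an identity summand. The choices in different copies are independent, so $\Lambda\ge n^{\lfloor K/k\rfloor}$.

For (a), use $G=(1-\delta)I_n$ and $x^i=2e_i/(1-\delta)$, with $n$ arbitrary.

For (b), delete the all-ones row of a normalized Hadamard matrix. This leaves a $(k-1)\times k$ sign matrix $H$ with $H^*H=kI-\mathbf 1\mathbf 1^*$. Put $\alpha=\kappa(2+\delta\sqrt k)\ge a$ and $\gamma=1+\delta\alpha/\sqrt k$, and define
$$G=\begin{pmatrix}I_k&-\frac{\delta}{\sqrt k}H^*\\-\frac{\delta}{\sqrt k}H&I_{k-1}\end{pmatrix},\qquad x^i=\begin{pmatrix}\alpha e_i\\(\alpha+\gamma)\mathbf 1+\gamma He_i\end{pmatrix}\quad(1\le i\le k).$$
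Then $\|G-I\|=\delta$, and each $x^i$ has $k$ nonzero entries, all at least $\alpha$. Up to a vector independent of $i$, $Gx^i$ equals
$$\begin{pmatrix}(\alpha-\delta\sqrt k\,\gamma)e_i\\(\gamma-\delta\alpha/\sqrt k)He_i\end{pmatrix}=\begin{pmatrix}2e_i\\He_i\end{pmatrix}.$$
This is a block with $n=k$, and its sensing matrix has unit columns.

The block for (c) is given in Appendix A. $\square$

**Remark 2.** For $K\ge2$, take a power of two $k\in(K/2,K]$. Theorem 3 shows that no algorithm can always identify $T$ when $a\le(2+\delta\sqrt{K/2})/(1-\delta^2)$. Thus a term of order $\delta\sqrt K$ in (2) is needed by every selection rule.

### 3.3 Upper bounds for arbitrary lists

Throughout this subsection, $\delta_{2K}\le\delta$ and $t>0$.

#### 3.3.1 Distances between feasible supports

The first lemma uses averaging over pairs, as in the Plotkin and Johnson bounds of coding theory.

**Lemma 3.** Let $x,x'$ be feasible, with supports $T,T'$, and put $d=g(x')-g(x)$. Then
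$$t\,|T\triangle T'|\le\|d_{T\cap T'}\|^2,\tag{8}$$
$$(1-\delta)^2\|x-x'\|^2\le\min\big\{8K,\ (1+4/t)\|d_{T\cap T'}\|^2\big\}.\tag{9}$$
If $x,x'$ are independent uniform samples from a finite family of feasible signals and $p_j=\Pr(j\in T)$, then
$$\mathbb E\big[d_j^2\mathbf 1_{j\in T\cap T'}\big]\le2p_j^2,\qquad\sum_jp_j(1-p_j)\le\frac Kt.\tag{10}$$

*Proof.* Let $U=T\cup T'$ and $h=x-x'$. Then $h_U=G_{UU}^{-1}d_U$ and $\|d\|_\infty\le2$. Lemma 1 gives $\|h_U-\kappa d_U\|\le\rho\|d_U\|$. For $j\in T\triangle T'$ we have $|h_j-\kappa d_j|\ge a-2\kappa=\rho u$. Therefore
$$(t+4)|T\triangle T'|\le\|d_U\|^2\le4|T\triangle T'|+\|d_{T\cap T'}\|^2,$$
which proves (8). Inequality (9) follows from this display, (8), and $(1-\delta)^2\|h\|^2\le\|d_U\|^2\le8K$.

Conditioned on $j\in T\cap T'$, the numbers $g_j(x)$ and $g_j(x')$ are independent and identically distributed in $[-1,1]$. This gives the first part of (10). The second follows by taking expectations in (8), since $\mathbb E|T\triangle T'|=2\sum_jp_j(1-p_j)$ and $\sum_jp_j^2\le K$. $\square$

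#### 3.3.2 A count independent of the signal length

Lemma 3 limits how many indices can change, but not how many choices there are for a new index. We bound these choices by a tree search in which least squares coefficients are replaced by Gaussian guesses. Counting by shifted Gaussian measure is borrowed from the proof of the dual Sudakov inequality [11, Section 3.3].

**Lemma 4.** Put $\sigma=(u-2)/48$. Let $x^0$ be any vector supported in a set $S_0$ with $|S_0|\le3K$, and let $0\le R\le\sigma\sqrt K$. Let $n_s$ be the number of sets $T\setminus S_0$ of size $s$ that arise from feasible signals $x$ with $\|x-x^0\|\le R$. Then
$$n_s\le3e^{R^2/\sigma^2}\frac{(5K)^s}{s!}.\tag{11}$$

*Proof.* We may assume $s\le K$. Put $\tau=6\delta\sigma$, $\theta=\delta a/(a-2)$ and $\lambda=(1+\theta)/2$. By (4), we have $0<\theta<\lambda<1$ and
$$(1-\lambda)(a-2)=(\lambda-\theta)(a-2)=\frac{\delta(u-2)}{2(1+\delta)}\ge2\tau.\tag{12}$$

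*Step 1: dividing the new indices into batches.* Fix one of the signals $x$ being counted. Let $B_0=T\setminus S_0$ and
$$B_{i+1}=\big\{j\in B_i:\ |G_{jB_i}x_{B_i}-x_j|>\lambda(|x_j|-2)\big\}.$$
Put $V_i=B_i\setminus B_{i+1}$ and $S_{i+1}=S_i\cup V_i$, so that $B_i=T\setminus S_i$.

For $j\in T$ we have $|x_j|-2\ge(1-2/a)|x_j|=(\delta/\theta)|x_j|$. Since $\|G_{B_iB_i}-I\|\le\delta$, it follows that $\|x_{B_{i+1}}\|\le(\theta/\lambda)\|x_{B_i}\|$. Also $\|x_{B_0}\|\le R$, so $|B_i|\le(\theta/\lambda)^{2i}R^2/a^2$. The batches $V_i$ therefore partition $B_0$, and by (12),
$$\sum_ii|V_i|=\sum_{i\ge1}|B_i|\le\frac{\theta^2R^2}{a^2(\lambda^2-\theta^2)}\le\frac{\delta^2R^2}{(a-2)^2(\lambda-\theta)^2}\le\frac{R^2}{144\sigma^2}=:\omega.\tag{13}$$

*Step 2: a search that does not depend on $x$.* A *code* is an $s$-element subset $P$ of $\{0,1,\dots\}\times\{1,\dots,2K\}$ with $\sum_{(i,l)\in P}i\le\omega$. Give the pair $(i,l)$ weight $2^{-i}$. These weights sum to $4K$, and their product over any code is at least $2^{-\omega}$. Hence there are at most
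$$2^\omega(4K)^s/s!\tag{14}$$
codes.

Given $z\in\mathbb R^{|S_0|+s}$, a code is decoded as follows. Start with $S=S_0$. Form $\xi_{S_0}$ by adding $\sigma$ times the first $|S_0|$ entries of $z$ to $x^0_{S_0}$. In round $i=0,1,\dots,\lfloor\omega\rfloor$:

1. Rank the indices outside $S$ by decreasing $|c_j|$, where $c=\Phi^*(y-\Phi_S\xi_S)$. Break ties by index.
2. Add to $S$ the indices whose ranks $l$ satisfy $(i,l)\in P$. Discard the code if such a rank does not exist.
3. For each added index $j$, in increasing order, set $\xi_j$ equal to $\sigma$ times the next unused entry of $z$.

The output is $S\setminus S_0$.

*Step 3: the probability of finding $B_0$.* Let $z$ be standard Gaussian. Order $U=S_0\cup T$ as $S_0,V_0,V_1,\dots$, with each part in increasing order, and use this order to index $z$ by $U$. The order depends on $x$ but not on $z$, and $|U|\le4K$. Put $f=\sigma z-(x-x^0)_U$ and consider the event
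$$\|f\|\le\sigma\sqrt{6K},\qquad|G_{jS_i}f_{S_i}|\le\tau\quad\text{for all }i\text{ and }j\in V_i.\tag{15}$$
Splitting $S_i$ into four sets of size at most $K$ shows that
$$\|G_{WS_i}\|\le2\delta\qquad\text{if }W\cap S_i=\emptyset\text{ and }|W|\le K.\tag{16}$$

Assume (15), and suppose that the first $i$ rounds have added $V_0,\dots,V_{i-1}$. Then $\xi_{S_i}=x_{S_i}+f_{S_i}$, and
$$c_j=g_j(x)+G_{jB_i}x_{B_i}-G_{jS_i}f_{S_i}.$$
For $j\in V_i$, the definition of $V_i$ and (12) give
$$|c_j|\ge|x_j|-\lambda(|x_j|-2)-1-\tau\ge1+\tau.$$
For any set $W$ of $K$ indices outside $U$, Lemma 1 and (16) give
$$\|(c-g(x))_W\|\le\delta R+2\delta\sigma\sqrt{6K}\le(1+2\sqrt6)\delta\sigma\sqrt K<\tau\sqrt K.$$
So fewer than $K$ indices outside $U$ have $|c_j|\ge1+\tau$. Since $|U\setminus S_i|\le K$, every member of $V_i$ has rank at most $2K$. By induction and (13), some code outputs $B_0$.

Event (15) has the form $z\in A+(x-x^0)_U/\sigma$, where $A$ is the intersection of the centered ball of radius $\sqrt{6K}$ with $s$ symmetric slabs. The ball has Gaussian measure at least $1/3$ by Markov's inequality. Each slab has measure at least $8/9$ by (16) and Chebyshev's inequality. Lemma 2 now gives
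$$\Pr(\text{some code outputs }B_0)\ge\tfrac13(8/9)^se^{-R^2/(2\sigma^2)}.\tag{17}$$
The expected number of distinct outputs is at least $n_s$ times the right side of (17), and at most (14). This implies (11). $\square$

#### 3.3.3 Bounds on the list size

**Theorem 4.** Let $0<\delta\le\bar\delta<1$. There is a constant $C$, depending only on $\bar\delta$, such that:

(a) If $0<t\le1$, then $\Lambda\le(Ct^{-9/2})^K$.

(b) If $1\le t\le K$, then $\Lambda\le(Ct)^{K/t}$.

(c) If $K/t\le m$, then $\Lambda\le C'K^{\lfloor m\rfloor}$, where $C'$ depends only on $m$ and $\bar\delta$.

(d) If $t>2K$, then $\Lambda=1$.

*Proof.* Fix $\Phi$ and $y$ with at least one feasible signal. Choose one feasible signal for each feasible support, and let $\mathcal F$ be this family, of size $\ell$.

(a) We first pass to a subfamily with a largest popular common part, a device used in sunflower arguments [12]. Let $Q$ be the least positive integer with
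$$12(1+4/t)\le Q^2(1-\delta)^2\sigma^2.$$
Since $\sigma\ge t/240$, we have $Q=O(t^{-3/2})$. Partition $[-1,1]$ into $Q$ intervals of equal length. Attach to each $x\in\mathcal F$ the $K$ labels $(j,i)$, where $j\in T$ and $g_j(x)$ lies in the $i$-th interval.

Choose a largest set $Z$ of labels carried jointly by at least $\ell Q^{-3|Z|}$ members. The empty set qualifies, and $|Z|\le K$. Let $\mathcal F'$ consist of the members carrying $Z$. By maximality, any further label occurs in less than a fraction $Q^{-3}$ of $\mathcal F'$.

Sample $x,x'$ independently and uniformly from $\mathcal F'$. An index occurring in $Z$ has $|d_j|\le2/Q$, and every other index has $p_j\le Q^{-2}$. By (10),
$$\mathbb E\|d_{T\cap T'}\|^2\le4K/Q^2+2K/Q^2.$$
We can therefore fix $x'=x^0$ so that at least half of the $x\in\mathcal F'$ satisfy $\|d_{T\cap T'}\|^2\le12K/Q^2$. By (9), these signals have $\|x-x^0\|\le\sigma\sqrt K$.

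Apply Lemma 4 with $S_0=\operatorname{supp}x^0$. There are at most $2^K$ choices of $T\cap S_0$, so
$$\tfrac12\ell Q^{-3K}\le2^K\sum_sn_s\le3\cdot2^Ke^{6K}.$$
This proves (a).

(b) Put $t_0=(140/(1-\bar\delta))^2$. For $1\le t\le t_0$, the claim follows from (a) at $t=1$ and monotonicity, after enlarging $C$. Let $t\ge t_0$. Then $\sigma\ge\sqrt t/49$, and $R=\sqrt{8K}/(1-\delta)$ satisfies
$$R^2/\sigma^2\le t_0K/t\le K.$$
Sample uniformly from $\mathcal F$, fix any $x^0\in\mathcal F$, and put
$$S_0=\operatorname{supp}x^0\cup\{j:p_j>1/t\}.$$
If $p_j>1/t$, then $1\le p_j+tp_j(1-p_j)$. By (10) there are at most $2K$ such indices, so $|S_0|\le3K$. By (9), Lemma 4 applies to all of $\mathcal F$ and gives
$$n_s\le3e^{t_0K/t}(5K)^s/s!.\tag{18}$$

Write $\operatorname{Ent}$ for Shannon entropy in nats. For a random set $B$, Gibbs' inequality gives
$$\operatorname{Ent}(B)\le\mathbb E|B|\ln t+\ln\sum_Bt^{-|B|},\tag{19}$$
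where the sum is over the possible values of $B$. If $0<p\le1/t$, then $p\ln t\le p\ln(1/p)\le1-p$. Consequently
$$p\ln t=p(1-p)\ln t+p^2\ln t\le p(1-p)\ln(4t).$$
Together with (18) and (19), this yields
$$\operatorname{Ent}(T\setminus S_0)\le\sum_{j\notin S_0}p_j(1-p_j)\ln(4t)+\ln3+(t_0+5)\frac Kt.$$

For $p\le1/2$, the binary entropy satisfies $h(p)\le p\ln t+1/t$ by (19), and also $h(p)\le\ln2$. Averaging these bounds with weights $1-p$ and $p$ gives
$$h(p)\le p(1-p)\ln(4t)+1/t.$$
By symmetry this holds for all $p$. Subadditivity of entropy and (10) now give
$$\ln\ell=\operatorname{Ent}(T)\le\sum_{j\in S_0}h(p_j)+\operatorname{Ent}(T\setminus S_0)\le\frac Kt\big(\ln(4t)+t_0+8\big)+\ln3.$$
Since $K/t\ge1$, (b) follows.

(c) By monotonicity, take $t=K/m$. Bounded values of $K$ are covered by (a) and monotonicity. Put $r=\lfloor m\rfloor$ and choose $q\in(0,1/2)$ with $m/(1-q)<r+1$. For large $K$ we have $t>\max(t_0,1/q)$, and we use $S_0$ and (18) as above. Their derivation did not require $t\le K$.

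The sets $J=\{j:q\le p_j\le1-q\}$ and $A=\{j:p_j>1-q\}$ lie in $S_0$. Put $D=(T\triangle A)\setminus J$. By (10),
$$|J|\le\frac{2m}q,\qquad\mathbb E|D|=\sum_{j\notin J}\min(p_j,1-p_j)\le\frac m{1-q}<r+1.$$
By Markov's inequality, $|D|\le r$ for at least a fraction $c(m)>0$ of the supports. Each support is determined by $T\cap J$, $D\cap S_0$ and $D\setminus S_0=T\setminus S_0$. Hence
$$c(m)\,\ell\le2^{|J|}\sum_{i+s\le r}(3K)^in_s=O(K^r).$$

(d) Two distinct feasible supports would give $2t\le4K$ in (8). $\square$

Combining Theorems 3 and 4 gives the main result.

**Theorem 5.** Let $0<\delta\le\bar\delta<1$, where $\bar\delta$ is fixed and $\delta$ may depend on $K$. Then $\Lambda<\infty$ if and only if $a>2/(1-\delta)$. In that case, with $t$ given by (3):

(i) Uniformly for $K\ge16$ and $0<t\le K/4$,
$$\ln\Lambda=\Theta\Big(\frac K{1+t}\ln\big(t+\tfrac1t\big)\Big).$$

(ii) If $t\to\infty$ and $K/t\to\infty$, then $\ln\Lambda=(1+o(1))\frac Kt\ln t$.

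(iii) If $K\to\infty$ and $K/t$ tends to a positive noninteger $m$, then $\Lambda=\Theta(K^{\lfloor m\rfloor})$.

The implied constants depend only on $\bar\delta$, and in (iii) also on $m$.

*Proof.* The upper bounds and the finiteness criterion follow from Theorem 4, monotonicity and Theorem 3(a). For (iii), apply Theorem 4(c) with a number slightly larger than $m$.

For the lower bound in (i), use Theorem 3(c) with $n=\lfloor t^{-2/5}\rfloor$ if $t\le72^{-5/2}$. Otherwise choose a power of two $k\in[t+4,2t+8)$. Then $k\le K$, and Theorem 3(b) gives
$$\ln\Lambda\ge\frac{K\ln(t+4)}{4(t+4)}.$$

Hadamard matrices of order $p+1$ exist for all primes $p\equiv3\pmod4$ [13]. By the prime number theorem for arithmetic progressions, there is such an order $k\ge t+4$ with $k=(1+o(1))t$ as $t\to\infty$. Theorem 3(b) then gives the lower bounds in (ii) and (iii). $\square$

**Remark 3.** By Theorem 4(b) and (d), $2^K$ candidates suffice once $t$ exceeds a constant depending on $\bar\delta$, that is, at $a=2+O(\delta)$. MMP with $2\le L\le K$ is allowed at least as many candidates, yet by Theorem 2 it needs $a\ge2+\delta\sqrt{(K-1)/2}$. For fixed $\delta$ and $a=c\sqrt K$, the optimal list is polynomial in $K$, of degree
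$$\Big\lfloor\frac{\delta^2}{c^2(1-\delta^2)^2}\Big\rfloor$$
whenever the fraction is not an integer.

**Remark 4.** Lists gain much less under $l_2$ bounded noise $\|v\|\le1$. Two signals with distinct supports and $x_{\min}\ge a$ satisfy $\|\Phi(x-x')\|^2\ge2(1-\delta)a^2$. The classical simplex argument, also used in [8], shows that $\ell$ such images fit in a unit ball only if $(1-\delta)a^2(1-1/\ell)\le1$. This is attained by $\Phi=\sqrt{1-\delta}\,I$ and signals sharing $K-1$ entries. The thresholds for a unique support and for a list independent of $N$ thus differ by exactly $\sqrt2$. Under $l_\infty$ bounded noise with fixed $\delta$, they differ by a factor of order $\sqrt K$.

### 3.4 A randomized tree search

For $\delta<1/\sqrt2$, the search in Lemma 4 can be started from the Dantzig selector. It then attains the optimal order of the logarithm of the list size for $t$ between a large constant and $K/4$.

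**Theorem 6.** Fix $0<\delta<1/\sqrt2$. There are constants $t_1$ and $C$, depending only on $\delta$, with the following property. If $\delta_{2K}\le\delta$ and $t_1\le t\le K$, a randomized algorithm returns at most $t^{CK/t}$ sets, among which the support of any given feasible signal appears with probability at least $0.99$. It solves one linear program and uses $t^{CK/t}\operatorname{poly}(M,N)$ further arithmetic operations and Gaussian samples.

*Proof.* Let $\tilde x$ minimize $\|\tilde x\|_1$ subject to $\|g(\tilde x)\|_\infty\le1$. By Cai and Zhang [14, Theorem 2.1], every feasible $x$ satisfies
$$\|\tilde x-x\|\le\frac{4\sqrt K}{1-\sqrt2\delta}.$$
Let $S_0$ index the $K$ entries of $\tilde x$ of largest magnitude, and let $x^0$ be the restriction of $\tilde x$ to $S_0$. Then $\|x-x^0\|\le R:=8\sqrt K/(1-\sqrt2\delta)$. If $t_1$ is large enough, we have $R\le\sigma\sqrt K$ and $R^2/\sigma^2=O(K/t)$. Since $a\ge\delta\sqrt t$,
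$$|S_0\setminus T|=|T\setminus S_0|\le R^2/a^2=O(K/t).$$

For each integer $0\le s\le\min(K,R^2/a^2)$, draw $\lceil15(9/8)^se^{R^2/(2\sigma^2)}\rceil$ independent Gaussian vectors. Decode every code with each vector. Join each output to $S_0$, and delete $s$ members of $S_0$ in all possible ways. By (17), $T$ is missed with probability at most $e^{-5}<0.01$.

Both $\binom Ks$ and $(4K)^s/s!$ are at most $t^se^{4K/t}$. The codes can be enumerated by adding one pair at a time, and each decoding has at most $K+1$ rounds. The bounds on size and cost follow from (14). $\square$

In particular, for fixed $\delta<1/\sqrt2$ and large $K$, the search has polynomial cost at $a=c\sqrt K$ for every fixed $c>0$. If this value of $a$ gives $t>K$, one simply runs the search with $t=K$.

## 4 Conclusion

We have characterized the trade-off between minimum magnitude and list size under $l_\infty$ bounded noise and $\delta_{2K}\le\delta$. A list size independent of $N$ is possible exactly above the magnitude $2\varepsilon/(1-\delta)$. For $\delta$ bounded away from $1$, explicit examples match the upper bounds in the ranges of Theorem 5, with the exact exponent in its last two cases. MMP with $L\le K$ still needs a magnitude of order $(1+\delta\sqrt K)\varepsilon$, which is already the order at which the support becomes unique.

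We have not optimized the constants. The exact order of the MMP threshold for $L\gg K$ remains open, as does an extension of Theorem 6 to magnitudes close to $2\varepsilon/(1-\delta)$.

## Appendix A

We construct the block for Theorem 3(c). Let $w_1,\dots,w_n$ be equally spaced unit vectors in $\mathbb R^2$, and put $\nu=\sqrt{2/n}\le1/6$. Define
$$A=[-\nu w_1,\dots,-\nu w_n,\ I_2],\qquad G=(1-\delta)I_{n+2}+\delta A^*A.$$
Since $AA^*=2I_2$, the eigenvalues of $G$ are $1\pm\delta$. Put
$$\alpha=\frac{2+\delta\nu\sin^2(\pi/n)}{1-\delta},\qquad\gamma=\frac12+\nu\alpha,\qquad x^i=\begin{pmatrix}\alpha e_i\\(\alpha+\gamma)\mathbf 1+\gamma w_i\end{pmatrix}.$$
By (4), $t\le n^{-5/2}$ and $\sin(\pi/n)\ge2/n$, we have
$$(1-\delta)a-2\le\delta t/4\le\delta\nu\sin^2(\pi/n).$$
Thus $\alpha\ge a$, and each $x^i$ has three nonzero entries, all at least $a$.

Up to terms independent of $i$, we have $Ax^i=w_i/2$, and the last two coordinates of $Gx^i$ form the vector $\big(\frac12+(1-\delta)\nu\alpha\big)w_i$. Its coefficient is at most $1$, because $(1-\delta)\alpha\le3$.

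For $j\le n$, coordinate $j$ of $Gx^i$ is, up to a constant,
$$(1-\delta)\alpha\,\mathbf 1_{i=j}-\frac{\delta\nu}2\langle w_j,w_i\rangle.$$
It is largest at $i=j$ and smallest when $w_i$ is adjacent to $w_j$. Its range has length $(1-\delta)\alpha-\delta\nu\sin^2(\pi/n)=2$. Hence $G,x^1,\dots,x^n$ form a block with $k=3$, which proves Theorem 3(c). $\square$
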